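# Reward Identification in Stochastic MDPs with Arbitrary Domain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the reward of a finite-horizon maximum entropy MDP can be recovered, up to a constant, from optimal behavior. Kim et al. (2021) gave a graph condition under two assumptions: strong connectivity, and weak identifiability, which they established only for deterministic dynamics. We remove both assumptions. Four conditions on the domain graph, testable in polynomial time, decide the question. If they hold, almost every transition kernel with that graph is identifiable. If one fails, no such kernel is identifiable at any horizon. For strongly connected graphs they reduce to aperiodicity and Hall's matching condition. We also characterize weak identifiability at large horizons on strongly connected graphs, and show that replacing "almost every" by "every" makes the problem complete for the universal theory of the reals.

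## 1. Introduction

Inverse Reinforcement Learning (IRL) explains observed decisions by a reward function in a Markov Decision Process (MDP). The explanation can be interpreted, or carried to a new environment, only to the extent that the behavior determines the reward. A model is *strongly identifiable* if behavior determines the reward up to an additive constant. It is *weakly identifiable* if behavior determines the agent's preferences over trajectories.

Someone designing an experiment often knows which transitions are possible well before knowing their probabilities. A criterion that depends only on the graph of possible transitions is therefore useful. Kim et al. (2021, Theorem 2) gave one for strongly connected domain graphs. They showed that a weakly identifiable model is strongly identifiable at large horizons exactly when its graph is coverable, or equivalently aperiodic. They verified weak identifiability for deterministic maximum entropy (MaxEnt) models, and left open both stochastic dynamics and graphs that are not strongly connected. Later characterizations for stochastic dynamics are linear-algebraic tests on a numerically given kernel at a given horizon (Cao et al., 2021; Shehab et al., 2024). They do not say which graphs permit identification.

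In this work we determine these graphs for MaxEnt models, with no assumption on connectivity, the initial distribution, or the amount of randomness (Theorem 3). The main step shows that, for almost every kernel, the ambiguity in the reward is described by the greatest common divisor of polynomials attached to the deterministic MDPs contained in the graph (Theorem 2). From this we obtain graph conditions for weak identifiability and a polynomial-time test. We end with hardness results that explain the form of our statements.

## 2. Preliminaries

A domain $d=(\mathcal X,\mathcal A,P,P_0,\gamma)$ has $n\ge2$ states, $m\ge2$ actions, a kernel $P$, an initial distribution with support $\mathcal X^0$, and a discount $\gamma\in(0,1]$. Elements $e=(x,a)$ of $V=\mathcal X\times\mathcal A$ are called *pairs*. Rewards range over all of $\mathbb R^V$. A trajectory $\tau=(x_t,a_t)_{t=0}^T$ has reward $r(\tau)=\sum_t\gamma^tr(x_t,a_t)$.

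Let $N(e)=\operatorname{supp}P(\cdot|e)$, and call $e$ *random* if $|N(e)|\ge2$. The sets of states reachable at each time are
$$S_0=\mathcal X^0,\qquad S_{t+1}=\bigcup_{x\in S_t,\ a\in\mathcal A}N(x,a).$$
For a function $u$ on $\mathcal X$, put
$$(Pu)(x,a)=\sum_yP(y|x,a)u(y),\qquad (Eu)(x,a)=u(x).$$
Thus $P$ and $E$ are $nm\times n$ matrices. We write $P_a$ for the $n\times n$ transition matrix of action $a$, and $\mathbf 1_y$ for the indicator of state $y$.

The agent chooses a time-dependent policy to maximize
$$\mathbb E\sum_{t=0}^T\big(\gamma^tr(x_t,a_t)-\alpha_t\log\pi_t(a_t|x_t)\big),$$
where the weights $\alpha_t>0$ are known. This covers both $\alpha_t=1$ and $\alpha_t\propto\gamma^t$. With $\beta_t=\alpha_t/\gamma^t$ and $U_{T+1}=0$, the optimum is given by the soft Bellman equations (Ziebart, 2010):
$$Q_t=r+\gamma PU_{t+1},\qquad U_t(x)=\beta_t\log\sum_ae^{Q_t(x,a)/\beta_t},\qquad \beta_t\log\pi_t=Q_t-EU_t.$$
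The resulting trajectory distribution is $p_r$.

The *domain graph* $G$ of Kim et al. has vertices $V$, initial vertices $\mathcal X^0\times\mathcal A$, and an edge $(x,a)\to(y,a')$ whenever $y\in N(x,a)$. It records exactly $\mathcal X^0$ and the sets $N(e)$. It is *$T_0$-coverable* if some initial vertex reaches every vertex in exactly $T_0\ge1$ steps.

The *state graph* $H$ has vertices $\mathcal X$ and an edge $x\to y$ whenever $y\in N(x,a)$ for some $a$. It is strongly connected exactly when $G$ is, and the two then have the same period.

## 3. Identifiability

Write $f\cong_\tau0$ if the reward $f(\tau)$ of a feasible trajectory depends only on its initial state. Adding such an $f$ to $r$ shifts the objective by a constant, so it leaves $p_r$ unchanged. The definitions of Kim et al. therefore take the following form. All proofs are in the Appendix.

**Definition 1.** The model is **strongly identifiable** at horizon $T$ if $p_r=p_{\hat r}$ implies that $\hat r-r$ is constant. It is **weakly identifiable** at horizon $T$ if $p_r=p_{\hat r}$ implies $\hat r-r\cong_\tau0$.

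We start from a known description of indistinguishable rewards (Cao et al., 2021).

**Lemma 1.** *Let $K_T$ be the space of $f\in\mathbb R^V$ that admit potentials $u_0,\dots,u_T\in\mathbb R^{\mathcal X}$ and $u_{T+1}=0$ with*
$$f(x,a)=u_t(x)-\gamma(Pu_{t+1})(x,a)\qquad(0\le t\le T,\ x\in S_t,\ a\in\mathcal A).\tag{1}$$
*Then $p_r=p_{\hat r}$ if and only if $\hat r-r\in K_T$.*

Two things govern $K_T$. The first is reachability.

**Definition 2.** $G$ is **jointly coverable** if $S_t=\mathcal X$ for some $t\ge1$. Every state then has a predecessor, so the equality persists at later times. Let $\kappa\ge0$ be the least integer with $S_t=\mathcal X$ for all $t\ge\kappa$.

The second is the space of state functions whose expected future values no action can affect. Put
$$W_0=\mathbb R^{\mathcal X},\qquad W_{k+1}=\{\phi:\ P\phi\in EW_k\}.$$
For any fixed action $a_0$, induction gives
$$W_k=\bigcap_{j<k}\ \bigcap_{a}\ \ker\big((P_a-P_{a_0})P_{a_0}^{\,j}\big).\tag{2}$$
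These spaces decrease and contain the constants. So they stabilize at $W=W_\nu$, where the least such index satisfies $\nu\le n-1$. The space $W$ is the largest subspace on which all the $P_a$ agree and which they map into itself. Let $M$ be their common restriction to $W$.

**Definition 3.** The **ambiguity polynomial** of $P$ is $\chi_P(z)=\det(zI-M)$.

**Proposition 1.**

1. *Strong identifiability at horizon $T$ implies $S_{T+1}=\mathcal X$.*
2. *For every $T$, $EW\subseteq EW_T\subseteq K_T$. If $G$ is jointly coverable and $T\ge\kappa+\nu$, then $K_T=EW$.*
3. *$\chi_P=z-1$ if and only if the matrices $P_a$ have no nonconstant complex eigenvector in common with a common eigenvalue.*
4. *If $G$ is jointly coverable, then $\kappa\le n^2$. If $P$ is deterministic and $G$ is $T_0$-coverable, then $\kappa+\nu\le2T_0$.*

So a model is strongly identifiable at some horizon exactly when $G$ is jointly coverable and $\chi_P=z-1$. Our task is to determine $\chi_P$ from $G$.

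## 4. Weak Identifiability

Random transitions let the realized potential differ from its expectation. This is the only way in which weak identifiability can fail.

**Lemma 2.** *Let $f\in K_T$ have potentials $(u_t)$. Then $f\cong_\tau0$ if and only if $u_{t+1}$ is constant on $N(x,a)$ for all $t<T$, $x\in S_t$ and $a\in\mathcal A$.*

By a *component* of a directed graph we mean a connected component when directions are ignored.

**Definition 4.** A component is **$k$-cyclic** if its vertices have labels $\theta\in\mathbb Z/k\mathbb Z$ with $\theta(y)=\theta(x)+1$ along every edge $x\to y$. For a directed graph $F$ on $\mathcal X$, let $c_k(F)$ be its number of $k$-cyclic components.

In particular, $c_1(F)$ counts all components. Let $\Phi_k$ be the $k$th cyclotomic polynomial, and put $\psi_G=\prod_{k=1}^n\Phi_k^{\,c_k(H)}$.

**Theorem 1 (Weak Identification Condition).**

1. *If the model is weakly identifiable at horizon $T$, then $N(x,a)\subseteq S_{T+1}$ for every random pair with $x\in S_0\cup\dots\cup S_{T-1}$.*
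2. *If $G$ is jointly coverable and $T\ge\kappa+n-1$, the model is weakly identifiable if and only if $\chi_P=\psi_G$.*

Corollary 2 below turns this into a condition on the graph alone.

## 5. Strong Identifiability

### 5.1. Domain Graphs and Selections

Fix $G$, and let $\Delta_G$ be the set of kernels with supports $N(e)$. It is a product of open simplices, and "almost every" refers to the product of their Lebesgue measures. A pair that is not random contributes a single point of mass one. For a deterministic graph, "almost every kernel" thus means its unique kernel.

**Definition 5.** A **selection** is a map $\delta:V\to\mathcal X$ with $\delta(e)\in N(e)$ for every $e$. We view it as a deterministic kernel, with state graph $H_\delta$ and ambiguity polynomial $\chi_\delta$. Put
$$b_k=\min_\delta c_k(H_\delta),\qquad \chi_G=\gcd_\delta\chi_\delta\quad\text{(monic)}.$$

### 5.2. From Kernels to Graphs

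**Theorem 2.** *For every domain graph $G$, the polynomial $\chi_G$ divides $\chi_P$ for every $P\in\Delta_G$, and $\chi_P=\chi_G$ for almost every $P\in\Delta_G$. Moreover,*
$$\chi_G(z)=z^h\prod_{k=1}^n\Phi_k(z)^{b_k}$$
*for an integer $h\ge0$, and $h=0$ if and only if some selection is onto $\mathcal X$.*

This also measures partial identification. If $G$ is jointly coverable and $T\ge\kappa+n-1$, the rewards consistent with the behavior form an affine space of dimension at least $\deg\chi_G$. For almost every kernel the dimension is exactly $\deg\chi_G$.

### 5.3. Conditions for Strong Identification

Consider the following conditions on $G$. Each condition, and each prime in (C4), may use a different selection.

- **(C1)** $G$ is jointly coverable.
- **(C2)** Some selection is onto $\mathcal X$. By Hall's theorem, this says that every $Y\subseteq\mathcal X$ meets $N(e)$ for at least $|Y|$ pairs $e$.
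- **(C3)** Some selection has only one component.
- **(C4)** For every prime $q\le n$, some selection has no $q$-cyclic component.

Our main result is the following.

**Theorem 3 (Strong Identification Condition).** *Let $G$ be any domain graph.*

- *(Sufficiency) If (C1)–(C4) hold, then for almost every $P\in\Delta_G$ the model is strongly identifiable at every $T\ge\kappa+\nu$, and in particular at every $T\ge\kappa+n-1$.*
- *(Necessity) If one of (C1)–(C4) fails, then no $P\in\Delta_G$ gives a strongly identifiable model at any horizon.*

**Corollary 1.** *For strongly connected $G$, conditions (C1)–(C4) hold if and only if $G$ is aperiodic and satisfies (C2).*

A deterministic strongly connected graph always satisfies (C2). Together with Proposition 1(4), this recovers the result of Kim et al. for deterministic MaxEnt models, including their horizon $2T_0$. The next examples show what changes under stochastic dynamics.

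**Example 1.** Take states $s,y_1,y_2,y_3$, with $s$ initial. Every action at $s$ has full support, and every action at $y_i$ leads to $s$. The graph is strongly connected, aperiodic and 1-coverable. With two actions, (C2) fails for $Y=\{y_1,y_2,y_3\}$, so no kernel is strongly identifiable. With three actions, almost every kernel is.

**Example 2.** Make the $y_i$ absorbing instead. With two actions only (C3) fails, even though $H$ is connected. With three actions all four conditions hold, but no selection is both onto and connected. So almost every kernel is strongly identifiable, although none of the deterministic MDPs inside the graph is.

**Example 3.** Take states $1,\dots,n$ and two actions. Both actions send $i$ to $i+1$ for $i<n$. At state $n$, one action leads to $1$ and the other has full support. Corollary 1 gives (C1)–(C4). The difference of the two transition matrices has rank one, so (2) gives $\dim K_T\ge\dim W_T\ge n-T$. Every kernel therefore needs $T\ge n-1$.

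If $\mathcal X^0=\mathcal X$, then $\kappa=0$ and the bound $\kappa+n-1$ is attained. If $\mathcal X^0=\{n\}$, the graph is 1-coverable, so no bound in terms of $T_0$ alone is possible.

The same invariants decide weak identifiability.

**Corollary 2.**

1. *Let $G$ be jointly coverable and $T\ge\kappa+n-1$. If (C2) holds and $b_k=c_k(H)$ for all $k\le n$, then almost every kernel is weakly identifiable. Otherwise no kernel is.*
2. *Let $G$ be strongly connected, with at least one random pair. If (C1) and (C2) hold, then almost every kernel is weakly identifiable at all large horizons. Otherwise no kernel has this property.*

When there is no random pair, Lemma 2 gives weak identifiability at every horizon.

### 5.4. Strong Identifiability Test for Arbitrary Domain Graphs

There can be exponentially many selections, but each $b_k$ is the solution of a matroid intersection problem.

**Algorithm 1** (input: a domain graph $G$)

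1. Compute $S_{n^2}$. Return 0 if it differs from $\mathcal X$.
2. Find a maximum matching between states $y$ and pairs $e$ with $y\in N(e)$. Return 0 if it misses a state.
3. Compute $b_1$, and $b_q$ for each prime $q\le n$, by matroid intersection.
4. Return 1 if $b_1=1$ and every $b_q=0$. Otherwise return 0.

**Theorem 4.**

- *(Correctness) Algorithm 1 returns 1 if and only if some kernel in $\Delta_G$, equivalently almost every kernel, is strongly identifiable at some horizon.*
- *(Efficiency) It runs in deterministic time polynomial in $n$ and $m$.*

For one specified rational kernel, it suffices to run step 1 and compute $\dim W$ from (2).

### 5.5. Limits of Graph Conditions

Exceptional kernels exist. The uniform kernel used as a counterexample by Kim et al. is one, since its graph satisfies (C1)–(C4). One might hope to exclude such kernels by a further graph condition. No efficiently testable condition does so exactly, unless $\mathrm P=\exists\mathbb R$. Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce to the existential theory of the reals, and $\forall\mathbb R$ is the class of their complements.

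**Theorem 5.** *Deciding whether every $P\in\Delta_G$ is strongly identifiable at some horizon is $\forall\mathbb R$-complete. This holds even for strongly connected graphs that have two actions and one initial state and satisfy (C1)–(C4).*

Our results have two other restrictions. First, Corollary 2 omits graphs that are neither strongly connected nor jointly coverable. Second, Theorem 3 uses the MaxEnt objective. Kim et al. allow any weakly identifiable objective, by asking when $f\cong_\tau0$ forces $f$ to be constant. Lifting either restriction leads to an intractable problem.

**Proposition 2.** *For general domain graphs with two actions:*

1. *Deciding weak identifiability at all large horizons is coNP-hard, even when the answer is the same for all kernels in $\Delta_G$.*
2. *Deciding whether there is a horizon at which $f\cong_\tau0$ forces $f$ to be constant is NP-hard.*

## 6. Related Work

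The ambiguity caused by potential shaping goes back to Ng et al. (1999), and in dynamic discrete choice to Rust (1994) and Magnac and Thesmar (2002). Kim et al. (2021) introduced the notions of identifiability and the domain graphs used here.

The closest later work is that of Cao et al. (2021) and Shehab et al. (2024). Cao et al. treat stochastic finite-horizon models. They show that an accessibility condition is necessary and characterize identifiability through a rank condition on the kernel. They also give a sufficient condition that asks for as many linearly independent actions at each state as there are possible successors. Shehab et al. give linear-algebraic characterizations of several notions of identifiability for a given kernel and horizon. Schlaginhaufen and Kamgarpour (2026) extend the shaping description to Borel spaces.

Lemma 1 belongs to this line of work, and parts 1 and 2 of Proposition 1 are variants of its accessibility and rank conditions. Our contribution is the classification by graphs, together with its complexity. It shows, for example, that two actions can suffice however many successors a state has.

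Several tools come from control theory. Equation (2) defines an unobservable subspace, and Proposition 1(3) is a form of the test of Hautus (1969). The study of almost every system with a given pattern, and the role of matchings at eigenvalue zero, go back to Lin (1974). Murota (2000) develops the use of algebraic independence and matroid intersection for such questions. Lin's theorem does not apply directly here, because our rows sum to one and deterministic rows have no free parameter. These constraints produce the roots of unity behind (C3) and (C4).

The proof of Theorem 5 uses von Staudt-style arithmetic, as in Mnëv (1988) and Shor (1991). The encoding by primes in Proposition 2 is due to Stockmeyer and Meyer (1973).

## 7. Discussion and Future Work

Outside a null set of kernels, the domain graph decides whether a MaxEnt reward can be identified. For an experimenter with a strongly connected environment, the requirement is concrete. The environment must be aperiodic, and each set of $k$ states must be reachable in one step from at least $k$ state-action pairs. Example 1 shows that a self-loop is no longer enough once transitions are random.

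Some questions remain. Our horizon bound is attained for every $n$, but we do not determine the least horizon for each graph. Kernels with shared parameters may lie entirely in the exceptional set, and for them one must use Proposition 1. Finally, we have not bounded the number of demonstrations needed near an exceptional kernel.

## Appendix

We use three elementary facts throughout.

**(F1)** The recursion for $W_k$ commutes with complexification. So the complexification $W_{\mathbb C}$ is the largest complex subspace on which the $P_a$ agree and which they preserve. Hence the eigenvectors of $M$ are exactly the nonzero solutions of $Pv=\lambda Ev$. Since $M$ does not increase the sup norm, its powers are bounded, and its eigenvalues of modulus one are semisimple.

**(F2)** Let $\zeta$ be a primitive $k$th root of unity and $F$ a directed graph on $\mathcal X$. The functions with $v(y)=\zeta v(x)$ along every edge $x\to y$ form a space of dimension $c_k(F)$. Indeed, on each component a solution is determined by one value, and the nonzero solutions are the multiples of $\zeta^\theta$ for labelings $\theta$ as in Definition 4. If every vertex has an outgoing edge, every component contains a directed cycle of length at most $n$. In that case $c_k(F)=0$ for $k>n$.

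**(F3)** If $y\notin S_{T+1}$, then $f_y=E\mathbf 1_y-\gamma P\mathbf 1_y$ lies in $K_T$, with potentials $u_0=\dots=u_T=\mathbf 1_y$. Equation (1) is immediate for $t<T$. It holds for $t=T$ because $P\mathbf 1_y$ vanishes on $S_T\times\mathcal A$.

### A. Proofs for Section 3

**Proof of Lemma 1.** Optimal policies are strictly positive. So $p_r=p_{\hat r}$ exactly when $\pi_t(\cdot|x)=\hat\pi_t(\cdot|x)$ for all $t\le T$ and $x\in S_t$. In that case $u_t=\hat U_t-U_t$ satisfies (1) with $f=\hat r-r$.

Conversely, assume (1). All successors of $S_t$ lie in $S_{t+1}$. Backward induction therefore gives $\hat Q_t=Q_t+Eu_t$ on $S_t\times\mathcal A$ and $\hat U_t=U_t+u_t$ on $S_t$. Hence the policies agree on $S_t$. ∎

**Proof of Proposition 1.**

(1) Let $y\notin S_{T+1}$. By (F3), we are done unless $f_y$ is constant. The function $f_y$ is nonnegative at $y$ and nonpositive at the other states, so a constant $f_y$ is zero. This forces $y$ to be absorbing. Then $y\notin S_t$ for all $t\le T$, and the nonconstant function $E\mathbf 1_y$ lies in $K_T$ with zero potentials.

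(2) If $\phi_0\in W_T$, there are $\phi_1,\dots,\phi_T$ with $P\phi_j=E\phi_{j+1}$ for $j<T$. The potentials $u_t=\sum_{j=0}^{T-t}\gamma^j\phi_j$ show that $E\phi_0\in K_T$.

Now let $T\ge\kappa+\nu$ and $f\in K_T$. For $\kappa\le t\le T$, the identity $f=Eu_t-\gamma Pu_{t+1}$ holds on all of $V$. Put
$$w_j=\gamma^{-j}(u_{T-j}-u_{T-j+1})\qquad(0\le j\le\nu).$$
The identity at time $T$ gives $f=Ew_0$. Subtracting the identities at times $T-j-1$ and $T-j$ gives $Pw_j=Ew_{j+1}$ for $j<\nu$. Hence $w_0\in W_\nu=W$.

(3) If $\chi_P=z-1$, then $W$ consists of the constants, and (F1) applies. Conversely, suppose all eigenvectors of $M$ are constant. Then $1$ is its only eigenvalue. This eigenvalue is semisimple, so $\dim W=1$.

(4) Fix a state $y$ and follow predecessors from it until a state repeats. This gives a state $x$ on a cycle of length $\ell$, and a walk of length $j$ from $x$ to $y$, with $j+\ell\le n$.

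Since $x\in S_t$ for all large $t$, there are walks from $\mathcal X^0$ to $x$ of every length modulo $\ell$. A shortest walk in a given residue class never repeats a state at the same time modulo $\ell$, so its length is less than $n\ell$. Appending copies of the cycle gives $x\in S_t$ for all $t\ge n\ell$. Hence $y\in S_t$ for all $t\ge n\ell+j$, and $n\ell+j\le n^2$.

If $P$ is deterministic, each $\phi\in W_k$ is constant on the states reachable from any given state in exactly $k$ steps. So $T_0$-coverability makes $W_{T_0}$ the space of constants, and $\nu\le T_0$. It also gives $\kappa\le T_0$. ∎

### B. Proofs for Section 4

**Proof of Lemma 2.** Summing (1) along a feasible trajectory gives
$$f(\tau)=u_0(x_0)+\sum_{t=0}^{T-1}\gamma^{t+1}\big[u_{t+1}(x_{t+1})-(Pu_{t+1})(x_t,a_t)\big].$$
Under the uniform policy, every feasible trajectory has positive probability and the summands are martingale differences. The variance of $f(\tau)$ given $x_0$ is the sum of their second moments. It vanishes for every $x_0$ exactly when every bracket vanishes on every feasible trajectory, which is the stated condition. ∎

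**Proof of Theorem 1.**

(1) Suppose such a random pair has a successor $y\notin S_{T+1}$. Then $f_y\in K_T$ by (F3). Its potential $\mathbf 1_y$ is not constant on $N(x,a)$, so $f_y\not\cong_\tau0$ by Lemma 2.

(2) Here $K_T=EW$. Let $Z$ be the complex span of all $v$ for which some root of unity $\zeta$ satisfies $v(y)=\zeta v(x)$ along every edge of $H$. By (F1) and (F2), $Z$ is an invariant subspace of $W_{\mathbb C}$ on which $M$ has characteristic polynomial $\psi_G$. So $\chi_P=\psi_G$ exactly when $W_{\mathbb C}=Z$.

For $\phi\in Z$, the value $\phi(x_t)$ along a feasible trajectory depends only on $x_0$ and $t$. Hence $W_{\mathbb C}=Z$ implies weak identifiability.

Conversely, assume weak identifiability and take $\phi\in W$. The reward $E\phi\in K_T$ has last potential $u_T=\phi$. Since $T-1\ge\kappa$, Lemma 2 shows that $\phi$ is constant on every $N(e)$. Thus $\phi(y)=(M\phi)(x)$ along every edge $x\to y$, and this extends to $W_{\mathbb C}$ by linearity.

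Every state has a predecessor, so $M$ preserves the sup norm. Its eigenvalues then have modulus one, and it is diagonalizable by (F1). Each eigenvector satisfies $v(y)=\lambda v(x)$ along every edge. Following edges from a state with $v\ne0$ until a state repeats shows that $\lambda$ is a root of unity. Hence $W_{\mathbb C}=Z$. ∎

### C. Proof of Theorem 2

For a set $I$ of $n$ pairs, let $\mu_I(P,z)$ be the minor of $P-zE$ with rows $I$. The first lemma is a standard fact about matrix pencils.

**Lemma 3.** *For every kernel, $\chi_P$ is the monic greatest common divisor of the polynomials $\mu_I(P,\cdot)$.*

*Proof.* By the Cauchy–Binet formula, constant invertible row and column operations preserve this gcd. Subtract row $(x,a_0)$ from every other row at $x$. Then pass to a basis of $\mathbb R^{\mathcal X}$ that begins with a basis of $W$. The matrix becomes
$$\begin{pmatrix}M-zI&B\\0&M'-zI\\0&D\end{pmatrix}.$$
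A nonzero maximal minor must use all of the first $\dim W$ rows. So it equals $\pm\chi_P$ times a maximal minor of $\binom{M'-zI}{D}$, where an empty minor is 1.

If these last minors had a common root $\lambda$, there would be $w\ne0$ with $M'w=\lambda w$ and $Dw=0$. Then $W_{\mathbb C}+\mathbb C(0,w)$ would contradict the maximality in (F1). ∎

Fix $y_e\in N(e)$ for each pair $e$. The *free coordinates* of $P\in\Delta_G$ are the numbers $P(y|e)$ with $y\in N(e)\setminus\{y_e\}$. Call $P$ *generic* if they are algebraically independent over $\mathbb Q$. The other kernels lie in countably many zero sets of nonzero polynomials, so almost every kernel is generic.

The next lemma is where having at least two actions matters.

**Lemma 4.** *If $P$ is generic, every root of $\chi_P$ is zero or a root of unity.*

*Proof.* Suppose $Pv=\lambda Ev$ with $v\ne0$, where $\lambda$ is neither zero nor a root of unity. Call a pair $e=(x,a)$ *flat* if $v$ is constant on $N(e)$. That constant must be $\lambda v(x)$. Let $Y$ be the set of states at which $v\neq0$ and no pair is flat.

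Start at any state with $v\ne0$ and follow flat pairs for as long as possible. Each step multiplies $v$ by $\lambda$, so no state repeats and the walk ends in $Y$. Hence $k=|Y|\ge1$, and every nonzero value of $v$ has the form $\lambda^{-j}v(x)$ with $x\in Y$.

Scale $v$ to equal 1 at one state of $Y$. The field $\mathbb F$ generated over $\mathbb Q$ by $\lambda$ and the values of $v$ is then generated by $k$ numbers, namely $\lambda$ and the other $k-1$ values on $Y$.

Each of the $mk$ pairs $e=(x,a)$ with $x\in Y$ satisfies
$$\sum_{y\in N(e)\setminus\{y_e\}}P(y|e)\,\big(v(y)-v(y_e)\big)=\lambda v(x)-v(y_e).$$
Since $e$ is not flat, some coefficient on the left is nonzero. So one free coordinate of row $e$ lies in the field generated by $\mathbb F$ and the other free coordinates of that row.

Let $L$ be the total number of free coordinates. Different rows have disjoint sets of free coordinates. All $L$ of them therefore lie in a field generated over $\mathbb Q$ by $k+L-mk<L$ numbers. This contradicts their algebraic independence. ∎

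**Divisibility.** Row $e=(x,a)$ of $P-zE$ equals $\sum_yP(y|e)(\mathbf 1_y-z\mathbf 1_x)$. Determinants are multilinear in their rows, so
$$\mu_I(P,z)=\sum_\delta\Big(\prod_{e\in V}P(\delta(e)|e)\Big)\mu_I(\delta,z).$$
By Lemma 3, $\chi_G$ divides every $\mu_I(\delta,\cdot)$. It thus divides every $\mu_I(P,\cdot)$, and hence $\chi_P$.

**Equality for generic $P$.** Let $\lambda$ be a root of $\chi_P$. It is algebraic by Lemma 4. Let $j\ge0$ be its multiplicity in $\chi_G$. By Lemma 3, some $\mu_I(\delta,\cdot)$ vanishes at $\lambda$ to order exactly $j$.

The derivative $\partial_z^j\mu_I(\,\cdot\,,\lambda)$ is a polynomial in the free coordinates with algebraic coefficients. It is not the zero polynomial, because it does not vanish at the coordinates of $\delta$. Numbers that are algebraically independent over $\mathbb Q$ remain so over $\overline{\mathbb Q}$, so it does not vanish at $P$ either. By Lemma 3, $\lambda$ has multiplicity at most $j$ in $\chi_P$. Hence $\chi_P=\chi_G$.

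**The product formula.** A selection has no free coordinates, so it is generic for its own graph. By Lemma 4, the roots of $\chi_\delta$ are zero or roots of unity. By (F1) and (F2), each primitive $k$th root of unity has multiplicity $c_k(H_\delta)$. Zero is a root exactly when some $v\ne0$ vanishes on the image of $\delta$, that is, when $\delta$ is not onto. Taking the least multiplicity of each root over all $\delta$ gives the formula. ∎

### D. Proofs of Theorem 3 and Its Corollaries

**Proof of Theorem 3.** If $q$ divides $k$, every $k$-cyclic component is $q$-cyclic, so $b_k\le b_q$. Also $b_1\ge1$. By the product formula, (C2)–(C4) hold exactly when $\chi_G=z-1$, and otherwise $\deg\chi_G\ge2$.

Suppose (C1)–(C4) hold. By Theorem 2, $W$ consists of the constants for almost every $P$. Proposition 1(2) then gives strong identifiability for $T\ge\kappa+\nu$.

If (C1) fails, Proposition 1(1) excludes every horizon. If another condition fails, then for every $P$ and $T$,
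$$\dim K_T\ge\dim W=\deg\chi_P\ge\deg\chi_G\ge2.\qquad∎$$

**Proof of Corollary 1.** Let $H$ be strongly connected with period $p$. Given a simple directed cycle in $H$, choose one outgoing edge at each state, as follows. On the cycle, take the cycle edge. Elsewhere, take the first edge of a shortest path to the cycle. These edges come from distinct pairs, so they extend to a selection. That selection is connected and contains the cycle.

If $k\nmid p$, apply this to a simple cycle whose length is not divisible by $k$. This gives $b_k=0$, and also $c_k(H)=0$. If $k\mid p$, then $H$ is $k$-cyclic, and so is every component of every selection. The connected selection then gives $b_k=1$. Thus
$$b_k=c_k(H)=\begin{cases}1&k\mid p,\\0&k\nmid p.\end{cases}\tag{3}$$
So (C3) always holds, and (C4) holds exactly when $p=1$. When $p=1$, the adjacency matrix of $H$ is primitive, which gives (C1). ∎

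**Proof of Corollary 2.**

(1) Each $k$-cyclic component of $H$ contains a $k$-cyclic component of every $H_\delta$. So $b_k\ge c_k(H)$, and $\psi_G\mid\chi_G\mid\chi_P$ for every $P$. The stated condition says that $\psi_G=\chi_G$. Now apply Theorem 1(2) and Theorem 2.

(2) Suppose some kernel is weakly identifiable at all large horizons. By Theorem 1(1), a successor of a random pair lies in $S_t$ for all large $t$. Strong connectivity then gives (C1). Under (C1), the claim follows from part 1 and (3). ∎

### E. Proof of Theorem 4

Step 1 tests (C1), by Proposition 1(4). Step 2 tests (C2), and step 4 tests (C3) and (C4). Correctness follows from Theorem 3.

It remains to compute $b_k$. Take the ground set of triples $(x,a,y)$ with $y\in N(x,a)$, and define two matroids on it.

- In the first, a set is independent if it contains at most one triple for each pair $(x,a)$.
- The second is the linear matroid of the vectors $\mathbf 1_y-\zeta\mathbf 1_x$, where $\zeta$ is a primitive $k$th root of unity.

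By (F2), the rank of a set in the second matroid is $n-c_k(F)$, where $F$ is the graph on $\mathcal X$ formed by the corresponding edges $x\to y$. A graph search computes this rank.

Every common independent set extends to a selection, and every selection $\delta$ contains a common independent set of size $n-c_k(H_\delta)$. The largest common independent set thus has size $n-b_k$. Given rank oracles for two matroids, a largest common independent set can be found in polynomial time (Edmonds, 1979). ∎

### F. Proof of Theorem 5

By Proposition 1, some kernel fails at every horizon exactly when (C1) fails or $Pv=\lambda Ev$ for some $P\in\Delta_G$, some $\lambda\in\mathbb C$ and some nonconstant $v$. Splitting into real and imaginary parts gives an existential sentence of polynomial size. This proves membership in $\forall\mathbb R$.

For a finite family of points in $\mathbb C$, let $\operatorname{ri}$ denote the set of its convex combinations with all weights positive. This is the relative interior of its convex hull. The rows of $P$ can be chosen independently, so a kernel with $Pv=\lambda Ev$ exists exactly when
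$$\lambda v(x)\in\operatorname{ri}\{v(y):y\in N(x,a)\}\qquad\text{for all }(x,a).\tag{4}$$
We show that deciding whether (4) has a solution with nonconstant $v$ is $\exists\mathbb R$-hard.

**Step 1: arithmetic.** Real solvability of a system of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=\xi''$ is $\exists\mathbb R$-complete (Shor, 1991; see Schaefer et al., 2024). The problem remains hard over the positive reals. To see this, write each variable as a difference of two positive variables, move negative terms across each equation, and introduce variables for the subexpressions. Fix such a system over the positive reals.

**Step 2: geometry.** A *construction* starts from three affinely independent points $q_1,q_2,q_3\in\mathbb C$ and asks for points $q_4,\dots,q_L$ with
$$q_k\in\operatorname{ri}\{q_i:i\in I_k\}\cap\operatorname{ri}\{q_i:i\in I_k'\}.$$
Here $I_k,I'_k\subseteq\{1,\dots,k-1\}$ are prescribed sets of size one or two. A step can thus choose a point on an open segment, intersect two open segments, or require two earlier points to be equal. We build a construction that is realizable, from any given triangle, exactly when the system has a positive solution.

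First choose points on the open sides $(q_1,q_2)$ and $(q_2,q_3)$. Rescale the homogeneous barycentric coordinates by positive factors so that these points are $[1:1:0]$ and $[0:1:1]$. The three open sides are parametrized by
$$A(s)=[1:s:0],\qquad B(t)=[0:1:t],\qquad C(u)=[1:0:u]\qquad(s,t,u>0).$$
The two chosen points are $A(1)$ and $B(1)$. We can impose two kinds of relation.

- *Products.* The segment $(A(s),q_3)$ meets $(B(t),q_1)$ in $[1:s:st]$ and meets $(C(u),q_2)$ in $[1:s:u]$. Equating these points imposes $u=st$.
- *Sums.* The segment $(A(1),q_3)$ meets $(C(s),B(t))$ in $[1:1:s+t]$ and meets $(C(u),q_2)$ in $[1:1:u]$. Equating these points imposes $u=s+t$.

For each variable choose points $A(s),B(t),C(u)$, and impose $u=s\cdot1$ and $u=1\cdot t$. The three points then represent one arbitrary positive number. Impose the equations of the system by the two relations above, or by equality with $A(1)$. The resulting construction has linear size.

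**Step 3: the graph.** The states are:

- four states $x_0,x_1,x_2,x_3$, forming a set $X_*$, with $x_0$ initial;
- states $y_{j,k}$ for $4\le k\le L$ and $1\le j\le k$;
- one further state $h_y$ for each of these states $y=y_{j,k}$.

We also write $y_{j,3}=x_{j-1}$ for $j=1,2,3$. The supports are as follows.

| State | Action 1 | Action 2 |
|---|---|---|
| $x_i$, $i\le2$ | $\{x_{i+1}\}$ | $\{x_{i+1}\}$ |
| $x_3$ | $\{x_0,x_2\}$ | $\mathcal X$ |
| $y_{j,k}$, $j<k$, $k\ge4$ | $\{y_{j,k-1}\}$ | $\{y_{j,k-1}\}$ |
| $y_{k,k}$, $k\ge4$ | $\{y_{i,k-1}:i\in I_k\}$ | $\{y_{i,k-1}:i\in I'_k\}$ |
| $h_y$ | $X_*\cup\{y\}$ | $X_*\cup\{h_y\}$ |

Every state reaches $x_3$, and $x_3$ leads to every state, including itself. So the graph is strongly connected and aperiodic. To obtain an onto selection, choose $x_0$ at $(x_3,1)$, $y$ at $(h_y,1)$ and $h_y$ at $(h_y,2)$. Corollary 1 gives (C1)–(C4).

**Step 4: a nonconstant solution of (4) realizes the construction.** Suppose first that $\lambda=0$. The first two rows of the table force $v=0$ on $X_*$, and the last row then forces $v=0$ everywhere. So $\lambda\neq0$.

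We have $v(x_i)=\lambda^iv(x_0)$. If $v(x_0)=0$, induction on $k$ gives $v(y_{j,k})=0$, and action 1 gives $v(h_y)=0$. So we may scale $v$ to have $v(x_0)=1$.

The pair $(x_3,1)$ gives $\lambda^4=p+(1-p)\lambda^2$ for some $p\in(0,1)$, that is,
$$(\lambda^2-1)(\lambda^2+p)=0.$$
Suppose $|\lambda|=1$. At a state $x$ where $|v|$ is maximal, (4) forces every successor to have value $\lambda v(x)$. By strong connectivity this propagates to $x_3$, whose successors are all the states. Then $v$ is constant, a contradiction.

Hence $\lambda=\pm\mathrm i\sqrt p$, and $1,\lambda,\lambda^2$ are affinely independent. By the third row of the table, $q_j=\lambda^{k-3}v(y_{j,k})$ does not depend on $k\ge\max(j,3)$. By the fourth row, these points realize the construction.

**Step 5: a realization gives a nonconstant solution of (4).** Take $\lambda=\mathrm i/2$ and realize the construction from the triangle $1,\lambda,\lambda^2$. Put
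$$v(x_i)=\lambda^i,\qquad v(y_{j,k})=\lambda^{3-k}q_j,\qquad v(h_y)=0.$$
The first, third and fourth rows of the table satisfy (4) by construction. The pair $(x_3,1)$ satisfies it with $p=1/4$.

For each remaining pair, the support contains $X_*$ and the left side of (4) is $0$ or $1/16$. Both numbers are interior to the convex hull of $v(X_*)=\{1,\mathrm i/2,-1/4,-\mathrm i/8\}$. They are therefore interior to the hull of any larger finite set, and (4) holds. ∎

### G. Proof of Proposition 2

Take a nonempty 3-CNF formula with three distinct variables in each clause. Let $p_i$ be the $i$th prime. An integer $t$ encodes the assignment in which variable $i$ is true exactly when $p_i\mid t$. By the Chinese remainder theorem, every assignment is encoded by infinitely many $t\geq 0$.

Let $\ell_j$ be the product of the three primes of clause $j$. It is polynomially bounded, and whether $t$ satisfies clause $j$ depends only on $t$ modulo $\ell_j$. Both reductions use states $(j,s)$ with $s\in\mathbb Z/\ell_j\mathbb Z$, initial states $(j,0)$, and an absorbing state $o$.

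**(1)** Add states $w,y,y'$. At $(j,s)$, action 1 leads to $(j,s+1)$. Action 2 leads to $w$ if $s$ falsifies clause $j$, and to $o$ otherwise. Put $N(w,1)=\{y\}$ and $N(w,2)=\{y,y'\}$, and let $y$ and $y'$ lead to $o$. Then $w\in S_{t+1}$ exactly when $t$ falsifies the formula.

Let $T$ exceed the first time at which $w$ is reachable. If $w\notin S_T$, then $y\notin S_{T+1}$, and Theorem 1(1) rules out weak identifiability.

If $w\in S_T$, then (1) at time $T$ gives $f(w,1)=f(w,2)$ for every $f\in K_T$. At each earlier time $t$ with $w\in S_t$, equation (1) then gives $u_{t+1}(y)=u_{t+1}(y')$. Since $(w,2)$ is the only random pair, Lemma 2 gives weak identifiability.

For every kernel, therefore, the model is weakly identifiable at all large horizons exactly when the formula is unsatisfiable.

**(2)** Add instead one state $w_j$ for each clause, leading to $o$. At $(j,s)$, action 1 has support $\{(j,s+1),o\}$. Action 2 leads to $w_j$ if $s$ satisfies clause $j$, and to $o$ otherwise.

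If $T$ falsifies clause $j$, then $w_j\notin S_{T+1}$. No random pair has $w_j$ as a successor. By (F3) and Lemma 2, the nonconstant function $f_{w_j}$ satisfies $f_{w_j}\cong_\tau0$.

Now let $T>\max_j\ell_j$ satisfy every clause, and let $f\cong_\tau0$. Then $f\in K_T$, and (1) at time $T$ gives $f(o,1)=f(o,2)$. Subtract this constant from $f$ and choose potentials. Backward induction gives $u_t(o)=0$ for $t\ge1$, and Lemma 2 gives $u_t((j,t))=0$ for $t\ge1$. Hence $f$ vanishes on every pair at a state $(j,s)$ that does not lead to $w_j$.

Equation (1) at time $T$ gives $f((j,T),2)=0$. The same pair occurs at time $t=T-\ell_j\ge1$ and leads to $w_j$, so $u_{t+1}(w_j)=0$. Thus $f(w_j,\cdot)=0$, and the potential of $w_j$ is zero whenever $w_j$ is reachable. So $f$ also vanishes on the pairs leading to $w_j$, and $f=0$.

A horizon with the required property therefore exists exactly when the formula is satisfiable. ∎
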